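# Community detection in networks and the propeller constant: sharp Cheeger inequalities and approximation thresholds for modularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modularity is usually maximized through the eigenvectors of the modularity matrix, or through exact nonlinear relaxations that cannot be solved globally. We determine how much modularity the linear spectrum guarantees, and we prove a matching limit for efficient methods. Let $\Lambda_k$ be the $k$-th eigenvalue of the modularity matrix, minimized over the vertex measure. Up to an error bounded by the largest relative degree, every graph has a partition of modularity at least $\frac{9}{8\pi}\Lambda_k-\frac1{3k}$ and a bipartition of modularity $\Omega\big(\Lambda_k/\log(2+1/(k\Lambda_k))\big)$. Both the constant and the logarithm are optimal. Under the random CSP hypothesis, no polynomial-time algorithm approximates the maximum modularity within a factor better than $9/(8\pi)$, or the leading module within a factor better than $2/\pi$, even if a small constant additive error is allowed. For sum-of-squares relaxations of linear degree, the same bounds hold without the hypothesis. Both factors are attained when the modularity matrix is positive semidefinite, so they are the exact thresholds for that class.

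## 1. Introduction

The subject of this paper is the quality of the communities that can be found efficiently in a network. That quality is most often measured by the modularity of Newman and Girvan [27], which compares the weight inside each community with the weight predicted by a random null model. The *leading module problem* asks for the best bipartition, and *modularity maximization* asks for the best partition with any number of parts. Both are NP-hard [8].

The classical approach rounds the leading eigenvector of the modularity matrix [26]. Tudisco, Mercado and Hein [30] replaced this matrix by a nonlinear operator whose largest eigenvalue equals the modularity of a leading module. Their ascent method, however, need not reach that eigenvalue. Two questions remain.

The first is how much modularity the linear spectrum guarantees. Cheeger-type bounds are known for the normalized modularity [15] and for regular graphs [14]. The general case is stated as an open problem in [30, Section 3.4].

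The second is how much of the exact value any efficient method can collect. It is NP-hard to decide whether the optimum is positive [13], but this gives no gap of constant size. The hard instances of [10] also have modularity tending to zero. So do the instances obtained by scaling down a hard quadratic program and adding it to a complete graph. None of these results constrains an algorithm that is allowed a small constant additive error. On the algorithmic side, there is a logarithmic approximation for sparse regular graphs [10], and the additive error has been reduced from $0.4672$ [13] to $0.42084$ [21] and then to $0.3790$ [18].

We show that one constant governs both questions, namely the propeller constant
$$\kappa=\frac{9}{8\pi}=0.358\ldots$$
of Khot and Naor [22]. The modularity matrix of [30] depends on a vertex measure, and we minimize its $k$-th eigenvalue over that measure. We prove that the maximum modularity is at least $\kappa$ times the resulting quantity, up to an error that vanishes for large $k$ and small relative degrees (Theorem 3.3). The constant cannot be increased (Theorem 4.5). For the leading module we find the optimal bound, up to an absolute factor, for every $k$ (Theorem 3.4 and Proposition 3.5).

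We then prove that $\kappa$ is a computational barrier on graphs whose modularity is bounded away from zero. The corresponding barrier for the nonlinear eigenvalue of [30] is $2/\pi$ (Theorems 5.2 and 5.3). These are the exact thresholds for graphs with positive semidefinite modularity matrix, a class that contains all Gaussian-kernel similarity graphs. For general graphs with small relative degrees we do not determine the threshold, but we place it between $0.263$ and $\kappa$.

Several ingredients come from earlier work. Optimizing an eigenvalue over weights is an old device [12], and [24] uses it to obtain Cheeger inequalities for vertex expansion. We use the roundings of Frieze and Jerrum [17] and of Charikar and Wirth [9], and the case $k=1$ of Theorem 3.4 is essentially the bound of [9]. Controlling a global term through small average correlation is an idea of [29]. The matching algorithms for semidefinite matrices are due to Nesterov [25] and Khot and Naor [22]. Our lower bound follows Feige's approach [16], with pairwise independent predicates [3, 6, 23], and it shares with [5] the idea of hiding a solution at the edge of the spectrum.

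The main new device is to weight the positions of a random constraint on many different scales. This makes every relevant average behave like a Gaussian, while a satisfying assignment still produces an exact partition. It was suggested by the Gaussian behaviour of almost eigenvectors of random regular graphs [4].

Section 2 introduces the reweighted eigenvalues, and Section 3 proves the Cheeger inequalities. Section 4 constructs the extremal networks, and Section 5 derives the approximation thresholds.

### 1.1. Notation

A graph $G$ has vertex set $V=\{1,\dots,n\}$ and a symmetric nonnegative weight matrix $W=(w(ij))$. Loops are allowed. The degrees $d_i=\sum_jw(ij)$ are positive, and $\mathrm{vol}(A)=\sum_{i\in A}d_i$. We always scale the weights so that $\mathrm{vol}(V)=1$, and we put
$$\sigma=\sigma(G)=\sum_id_i^2\le\max_id_i .$$
Thus $\sigma=1/n$ for regular graphs.

For a vector $\mu$, we write $D_\mu$ for the associated diagonal matrix and $\mu(A)=\sum_{i\in A}\mu_i$. We abbreviate $D=D_d$. For symmetric matrices we use
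$$\langle X,Y\rangle=\sum_{i,j}X_{ij}Y_{ij},\qquad \|X\|_d^2=\sum_{i,j}d_id_jX_{ij}^2 .$$
The set of positive semidefinite matrices with diagonal entries at most $1$ is denoted by $\mathcal X$. Eigenvalues are listed in decreasing order, vector norms are Euclidean unless indicated, and $a_+=\max\{a,0\}$.

## 2. Modularity measure

Let $B=W-dd^{\mathsf T}$, so that $B\mathbf 1=0$. The modularity of a set is $Q(A)=\mathbf 1_A^{\mathsf T}B\mathbf 1_A$, and that of a partition is $q(A_1,\dots,A_\ell)=\sum_aQ(A_a)$. We write $q^*(G)$ for the maximum over all partitions. The maximum over bipartitions is
$$q(G)=\max_{A\subseteq V}2Q(A)=\frac12\max_{s\in\{-1,1\}^n}s^{\mathsf T}Bs .$$
With the degrees as vertex measure, $q(G)$ is the nonlinear eigenvalue $\lambda_1(r^*_{\mathcal M})$ of [30].

Assign the parts of a partition independently and uniformly to $\ell$ groups. Since $B\mathbf 1=0$, this multiplies the modularity by $1-1/\ell$ in expectation. Hence, as observed in [10],
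$$\max_{A_1,\dots,A_\ell}q(A_1,\dots,A_\ell)\ge(1-1/\ell)\,q^*(G).\tag{2.1}$$

### 2.1. The modularity matrix and the vertex measure

The modularity matrix associated with a positive vertex measure $\mu$ is $M_\mu=D_\mu^{-1}B$. The eigenvalues of $M_d$ are at most $1$.

These eigenvalues cannot give a positive lower bound on the modularity. Indeed, adding $k$ isolated edges of tiny weight makes $\lambda_k(M_d)=1$ and changes $q^*(G)$ arbitrarily little. We therefore let the measure vary.

**Definition 2.1.** For $1\le k\le n$, the $k$-th *reweighted modularity eigenvalue* of $G$ is
$$\Lambda_k=\Lambda_k(G)=\inf_{\mu>0}\ \mu(V)\,\lambda_k(M_\mu)_+ .$$

The next proposition shows that $\Lambda_1$ bounds the modularity of all partitions, while $\Lambda_k$ nearly bounds that of partitions into small communities.

**Proposition 2.2.** *For every $X\in\mathcal X$,*
$$\langle B,X\rangle\le\Lambda_k+(k-1)\,\|D^{1/2}XD^{1/2}\|_{\mathrm{op}} .$$
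*In particular, $q(A_1,\dots,A_\ell)\le\Lambda_k+(k-1)\max_a\mathrm{vol}(A_a)$ for every partition.*

*Proof.* Fix $\mu$ and let $\lambda=\lambda_k(M_\mu)_+$. By Sylvester's law of inertia, $C=D^{-1/2}(B-\lambda D_\mu)D^{-1/2}$ has at most $k-1$ positive eigenvalues. Each of them is at most $\lambda_1(M_d)\le1$. Therefore
$$\langle B,X\rangle=\lambda\langle D_\mu,X\rangle+\langle C,D^{1/2}XD^{1/2}\rangle\le\lambda\mu(V)+(k-1)\|D^{1/2}XD^{1/2}\|_{\mathrm{op}} .$$
For the second claim take $X=\sum_a\mathbf 1_{A_a}\mathbf 1_{A_a}^{\mathsf T}$. ∎

## 3. Tight Cheeger inequalities for modularity

Rounding a general indefinite quadratic form loses a logarithmic factor [1]. The matrix $B$ is special, because it is an entrywise nonnegative matrix minus a matrix of rank one. We use roundings whose nonlinear error is nonnegative for every pair of vertices. Such an error can only help on the edges, and its cost on the null model is controlled by $\|X\|_d^2$.

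### 3.1. A regularized relaxation

For $t>0$ consider the convex program
$$\Gamma_t=\max_{X\in\mathcal X}\ \langle B,X\rangle-t\|X\|_d^2 .\tag{3.1}$$

**Lemma 3.1.** *There is a vector $\nu\ge0$ such that*
$$\Gamma_t=\nu(V)+\frac1{4t}\sum_j(\beta_j)_+^2,\tag{3.2}$$
*where $\beta_1\ge\dots\ge\beta_n$ are the eigenvalues of $D^{-1/2}(B-D_\nu)D^{-1/2}$. Moreover, $\Gamma_t\ge\Lambda_k-t/k$ for every $k$.*

*Proof.* The point $X=I/2$ is strictly feasible. Hence there are Lagrange multipliers $\nu_i\ge0$ for the constraints $X_{ii}\le1$ such that
$$\Gamma_t=\nu(V)+\sup_{X\succeq0}\big(\langle B-D_\nu,X\rangle-t\|X\|_d^2\big).$$
Substituting $Z=D^{1/2}XD^{1/2}$ and diagonalizing $D^{-1/2}(B-D_\nu)D^{-1/2}$ gives (3.2).

Put $\beta=(\beta_k)_+$. For $\eta>0$ the measure $\mu=\nu+(\beta+\eta)d$ is positive, and $B-D_\mu$ has at most $k-1$ positive eigenvalues. Thus $\lambda_k(M_\mu)\le1$. Letting $\eta\to0$ gives $\Lambda_k\le\nu(V)+\beta$. Finally,
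$$\Gamma_t\ge\nu(V)+\frac{k\beta^2}{4t}\ge\nu(V)+\beta-\frac tk .\qquad∎$$

For $X\in\mathcal X$, an *$X$-Gaussian vector* is a centered Gaussian vector with unit variances and with covariances $X_{ij}$ for $i\ne j$. It exists because raising the diagonal preserves positive semidefiniteness.

### 3.2. Three communities and the propeller constant

We consider the following method.

> **(M1)** Solve (3.1) with $t=1/(3\kappa)$, obtaining $X$. Draw three independent $X$-Gaussian vectors $g^1,g^2,g^3$. Put vertex $i$ in the community $a$ for which $g_i^a$ is largest.

By [11, 19], two distinct vertices $i,j$ are placed together with probability $\Theta(X_{ij})$, where
$$\Theta(x)=\frac13+\frac3{4\pi^2}\Big(\arccos^2(-x)-\arccos^2(x/2)\Big).$$

**Lemma 3.2.** *We have $\Theta(x)=\frac13+\kappa x+\sum_{m\ge2}c_mx^m$ with all $c_m\ge0$. Moreover,*
$$0\le\Theta(x)-\tfrac13-\kappa x\le\tfrac13x^2\qquad\text{for all }x\in[-1,1].$$

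*Proof.* With $a=\arcsin x$ and $b=\arcsin(x/2)$,
$$\Theta(x)=\frac13+\frac3{4\pi^2}\big(\pi(a+b)+a^2-b^2\big).$$
Let $u_m=4^{-m}\binom{2m}m$. On $[-1,1]$ we have
$$\arcsin x=\sum_{m\ge0}\frac{u_m}{2m+1}x^{2m+1},\qquad\arcsin^2x=\sum_{m\ge1}\frac{x^{2m}}{2m^2u_m}.$$
This gives the expansion. Since $\Theta(1)=1$, the coefficients $c_m$ sum to $\frac23-\kappa<\frac13$, which proves the upper bound.

For $m\ge1$, the inequality $u_m^2\le1/(\pi m)$ gives
$$\frac{c_{2m}}{c_{2m+1}}=\frac{2m+1}{2\pi m^2u_m^2}\cdot\frac{1-4^{-m}}{1+4^{-m}/2}\ge\Big(1+\frac1{2m}\Big)\frac{1-4^{-m}}{1+4^{-m}/2}\ge1 .$$
The last step is equivalent to $4^m\ge3m+1$. Thus $c_{2m}x^{2m}+c_{2m+1}x^{2m+1}\ge0$ on $[-1,1]$, which proves the lower bound. ∎

The corresponding lower bound fails for hyperplane rounding when $x<0$. This is the reason for using three communities.

**Theorem 3.3.** *For every graph $G$ and every $k$,*
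$$q^*(G)\ \ge\ \frac9{8\pi}\Lambda_k-\frac1{3k}-\frac23\sigma .$$
*The partition returned by* (M1) *satisfies this bound in expectation, for all $k$ simultaneously.*

*Proof.* Write the probability that $i$ and $j$ are placed together as $\frac13+\kappa X_{ij}+E_{ij}$. By Lemma 3.2, $0\le E_{ij}\le X_{ij}^2/3$ for $i\ne j$. Also $0\le E_{ii}\le2/3$. Since $B\mathbf 1=0$ and $W$ is nonnegative, the expected modularity is
$$\kappa\langle B,X\rangle+\langle W,E\rangle-d^{\mathsf T}Ed\ \ge\ \kappa\langle B,X\rangle-\tfrac13\|X\|_d^2-\tfrac23\sigma\ =\ \kappa\Gamma_t-\tfrac23\sigma .\tag{3.3}$$
Now apply Lemma 3.1 with $t=1/(3\kappa)$. ∎

### 3.3. The leading module and the logarithmic factor

Theorem 3.3 is informative when $k\Lambda_k$ is large. The next theorem covers the whole range, and it concerns the leading module.

**Theorem 3.4.** *For every graph $G$ and every $k$ with $\Lambda_k>0$,*
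$$q(G)\ \ge\ \frac{\Lambda_k}{32\log\big(e+18/(k\Lambda_k)\big)}-\frac\sigma2 .$$

*Proof.* Define $T\ge2$ by $T^2=4\log(e+18/(k\Lambda_k))$, and let $\delta=e^{-T^2/2}$. Let $f(g)$ be the truncation of $g/T$ to $[-1,1]$. For a standard Gaussian $g$, write
$$f(g)=ag+\psi(g),\qquad a=\mathbb E[gf(g)]=\mathbb P(|g|<T)/T .$$
The function $\psi$ is odd and orthogonal to $g$, and
$$\mathbb E\psi(g)^2\le\mathbb E\big(f(g)-g/T\big)^2=T^{-2}\,\mathbb E(|g|-T)_+^2\le\delta .$$
If $g,g'$ are standard Gaussians with correlation $x$, the Hermite expansion therefore gives
$$|\mathbb Ef(g)f(g')-a^2x|\le\delta x^2 .$$

Put $a_0=(1-2\delta)a^2$. Since $T\ge2$, we have $1/(2T^2)\le a_0\le1$. Let $X$ solve (3.1) with $t=3\delta/a_0$, and generate a sign vector $s$ as follows.

- With probability $1-2\delta$, draw an $X$-Gaussian vector $g$ and choose the $s_i$ independently with means $f(g_i)$.
- With probability $2\delta$, take the signs of an $X'$-Gaussian vector, where $X'_{ij}=X_{ij}^2$. Note that $X'\in\mathcal X$ by the Schur product theorem.

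In the second case, for $i\ne j$, the expectation of $s_is_j$ is $\frac2\pi\arcsin(X_{ij}^2)$. This lies between $\frac2\pi X_{ij}^2$ and $X_{ij}^2$. Overall, $\mathbb Es_is_j=a_0X_{ij}+E_{ij}$, where $0\le E_{ij}\le3\delta X_{ij}^2$ for $i\ne j$ and $0\le E_{ii}\le1$. Arguing as in (3.3) and using Lemma 3.1, we get
$$2q(G)\ge a_0\Gamma_t-\sigma\ge\frac{\Lambda_k}{2T^2}-\frac{3\delta}k-\sigma .$$
Since $T^2e^{-T^2/4}\le4/e<3/2$, we have $12T^2\delta\le18e^{-T^2/4}\le k\Lambda_k$. Hence $2q(G)\ge\Lambda_k/(4T^2)-\sigma$. ∎

Some additive term is necessary, because there are graphs with $\lambda_1(M_d)>0$, and hence $\Lambda_1>0$, for which $q(G)=0$ [7]. The logarithm is bounded when $k\Lambda_k\ge1/8$. In the remaining range it is optimal, even for $q^*$.

**Proposition 3.5.** *There is an absolute constant $C_0$ with the following property. Whenever $0<k\Lambda\le1/8$, there are arbitrarily large regular graphs with $\Lambda_k\ge\Lambda$ and*
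$$q^*(G)\le\frac{C_0\Lambda}{\log(1/(k\Lambda))}.$$

*Proof.* Let $m=\lfloor(2k\Lambda)^{-1/2}\rfloor\ge2$. By [1], there are a nonzero symmetric $m\times m$ matrix $C$ with zero diagonal and an absolute constant $c>0$ such that
$$S:=\max_{\|v_i\|=1}\sum_{i,j}C_{ij}\langle v_i,v_j\rangle\ \ge\ c\log m\max_{\xi\in[-1,1]^m}\xi^{\mathsf T}C\xi .$$
Scale $C$ so that $\max|C_{ij}|=1$. Then $S\ge2$, and so $\eta:=4km^2\Lambda/S\le1$.

Take the same number of vertices of each type $(b,e,i)\in[2k]\times\{\pm1\}\times[m]$. Join vertices of types $(b,e,i)$ and $(b',e',j)$ with weight
$$n^{-2}\big(1+\eta\,\mathbf 1[b=b']\,ee'C_{ij}\big).$$
This graph is regular, and $B$ is block diagonal with $2k$ blocks.

Let $s$ be a sign vector. Within a block, let $\xi_i$ be the average of $e\,s_u$ over the vertices $u$ with last coordinate $i$. The block contributes $\eta\,\xi^{\mathsf T}C\xi/(2km)^2$ to $s^{\mathsf T}Bs$. By (2.1),
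$$q^*(G)\le2q(G)\le\frac{2\Lambda}{c\log m}.$$

Now fix $\mu$ and let $\lambda=\lambda_k(M_\mu)_+$. At least $k$ blocks of $B-\lambda D_\mu$ are negative semidefinite. Pair each of them with the Gram matrix of the vectors $ev_i$, where the $v_i$ attain $S$. This shows that $\lambda\mu$ gives each of these blocks mass at least $\eta S/(2km)^2=\Lambda/k$. Thus $\lambda\mu(V)\ge\Lambda$. ∎

## 4. Extremal networks from multiscale constraints

We now turn systems of Boolean constraints into graphs. Random systems will give graphs on which Theorem 3.3 is tight. Satisfiable systems will give graphs whose modularity is larger by a factor close to $1/\kappa$.

We use the following theorem. It was conjectured in [22] and proved in [28]; see [20, Theorems 1.1 and 1.3] for a simplified proof and for this formulation.

**Propeller theorem.** *Every centered Gaussian vector $g\in\mathbb R^\ell$ satisfies $(\mathbb E\max_ag_a)^2\le\kappa\,\mathbb E\|g\|^2$.*

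For $\ell=2$ the constant improves to $1/\pi$, since $\mathbb E\max\{g_1,g_2\}=\frac12\mathbb E|g_1-g_2|$. We set $\kappa_2=1/\pi$ and $\kappa_\ell=\kappa$ for $\ell\ge3$.

### 4.1. The multiscale predicate

Fix $h=2^m$ with $m\ge1$, and fix a perfect square $J$. A *channel* is a nonzero vector $\alpha\in\mathbb F_2^m$. A *position* is a triple $r=(\alpha,j,s)$, where $\alpha$ is a channel, $1\le j\le J$ is a scale, and $1\le s\le4^j$. Let $R$ be the number of positions. With $L=\sum_{j=1}^J2^j$, define
$$p_r=\frac{2^{-j}}{(h-1)L},\qquad\tau=\sum_rp_r^2=\frac J{(h-1)L^2}.$$
The numbers $p_r$ sum to $1$. Each channel carries the same share of $\sum_rp_r$, and each pair $(\alpha,j)$ carries the same share of $\sum_rp_r^2$.

For $x\in\{\pm1\}^R$ put
$$y_\alpha(x)=\frac1{\sqrt J}\sum_{j,s}2^{-j}x_{(\alpha,j,s)} .$$
We say that $x$ satisfies the predicate $P=P_{h,J}$ if there is $b\in\mathbb F_2^m$ such that $y_\alpha(x)=(-1)^{\alpha\cdot b}$ for every channel $\alpha$. Such a $b$ is unique, and we call it the *label* of $x$.

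**Lemma 4.1.** *There is a distribution on the satisfying assignments of $P$ under which any two coordinates are independent and uniform.*

*Proof.* Sample in three steps.

1. Choose $b$ uniformly.
2. Independently for each $\alpha$, choose signs $S_{\alpha,1},\dots,S_{\alpha,J}$ uniformly subject to their sum being $\sqrt J(-1)^{\alpha\cdot b}$.
3. Independently for each $(\alpha,j)$, choose the $4^j$ signs $x_{(\alpha,j,s)}$ uniformly subject to their sum being $2^jS_{\alpha,j}$.

The resulting $x$ satisfies $P$. Moreover,
$$\mathbb E[x_{(\alpha,j,s)}\mid S]=2^{-j}S_{\alpha,j},\qquad\mathbb E[S_{\alpha,j}\mid b]=(-1)^{\alpha\cdot b}/\sqrt J,$$
so all coordinates have mean zero.

If $K^2$ exchangeable signs always have sum $\pm K$, then expanding the square of the sum shows that the product of any two of them has mean zero. This handles two positions with the same channel and scale. Applied to the signs $S_{\alpha,j}$, it handles two positions with the same channel and different scales. Positions in different channels are uncorrelated because distinct characters of $\mathbb F_2^m$ are orthogonal. Finally, two uncorrelated uniform signs are independent. ∎

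Thus pairwise independent inputs can make the weighted sums exactly Boolean. The next lemma shows that fully independent inputs do no better than Gaussians. It needs no bound on higher moments. With equal weights it would be false, because rare large values produce Poisson limits. With many scales, each value has an intermediate size on only a few of them.

**Lemma 4.2.** *For all $\ell\ge2$ and $\varepsilon>0$ there is $J_0$ such that the following holds for $J\ge J_0$. Let $\xi_r$ be independent, centered, square-integrable random vectors in $\mathbb R^\ell$, where the law of $\xi_r$ depends only on the channel of $r$. Then $Y=\sum_rp_r\xi_r$ satisfies*
$$\mathbb E\max_aY_a\le(\sqrt{\kappa_\ell}+\varepsilon)\,\big(\mathbb E\|Y\|^2\big)^{1/2}.$$

*Proof.* Normalize so that $\mathbb E\|Y\|^2=1$. The summand $Z_r=p_r\xi_r$ has the law of $2^{-j}\zeta_\alpha$ for a random vector $\zeta_\alpha$, and $J\sum_\alpha\mathbb E\|\zeta_\alpha\|^2=1$.

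Fix $0<\eta<1$. Split each $Z_r$ into three pieces according to whether $\|Z_r\|$ lies in $[0,\eta]$, in $(\eta,1/\eta]$ or in $(1/\eta,\infty)$. Center each piece and sum over $r$. This gives $Y=Y^1+Y^2+Y^3$, and
$$\mathbb E\max_aY_a\le\mathbb E\max_aY_a^1+\mathbb E\|Y^2\|+\mathbb E\|Y^3\| .$$

For the large pieces,
$$\mathbb E\|Y^3\|\le2\sum_r\mathbb E\big[\|Z_r\|\,\mathbf 1[\|Z_r\|>1/\eta]\big]\le2\eta\sum_r\mathbb E\|Z_r\|^2=2\eta .$$

For the intermediate pieces, independence gives
$$\mathbb E\|Y^2\|^2\le\sum_\alpha\mathbb E\Big[\|\zeta_\alpha\|^2\cdot\#\{j:\eta<2^{-j}\|\zeta_\alpha\|\le1/\eta\}\Big]\le\frac{2\log_2(1/\eta)+1}J .$$

For the small pieces we use Lindeberg's argument. The summands $U_r$ of $Y^1$ are independent and centered, with $\|U_r\|\le2\eta$ and $\sum_r\mathbb E\|U_r\|^2\le1$. Let $G_r$ be independent centered Gaussians with the same covariances. Then
$$\mathbb E\|U_r\|^3\le2\eta\,\mathbb E\|U_r\|^2,\qquad\mathbb E\|G_r\|^3\le3\big(\mathbb E\|U_r\|^2\big)^{3/2}\le6\eta\,\mathbb E\|U_r\|^2 .$$
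For $\beta>0$, the function $H(y)=\beta^{-1}\log\sum_ae^{\beta y_a}$ lies between $\max_ay_a$ and $\max_ay_a+\beta^{-1}\log\ell$. Its third derivative in a direction $v$ is $\beta^2$ times a third central moment of the coordinates of $v$. It is therefore at most $8\beta^2\|v\|^3$ in absolute value. By Taylor's formula, replacing the $U_r$ by the $G_r$ one at a time changes $\mathbb EH$ by at most $11\beta^2\eta$ in total. The propeller theorem, applied to $\sum_rG_r$, now gives
$$\mathbb E\max_aY_a^1\le\sqrt{\kappa_\ell}+\beta^{-1}\log\ell+11\beta^2\eta .$$
Choose $\beta$ large, then $\eta$ small, and then $J_0$ large. ∎

### 4.2. The constraint network

An *instance* $I$ consists of $N$ Boolean variables and $n$ constraints. Each constraint applies $P$ to $R$ literals on distinct variables. In a *random instance of density* $\Delta$ there are $n=\Delta N$ constraints, chosen independently and uniformly.

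An *item* is a pair consisting of a channel and a literal. For a constraint $u$, let $z_r(u)$ be the item formed by the channel of $r$ and the literal in position $r$ of $u$. Define a random pair $(u,z)$ by choosing $u$ uniformly, choosing $r$ with probability $p_r$, and setting $z=z_r(u)$. We write $\mathbb P_I$ and $\mathbb E_I$ for this distribution.

The graph $G_I$ has the constraints as vertices, and its weights are
$$w(uv)=\sum_z\mathbb P_I(z)\,\mathbb P_I(u\mid z)\,\mathbb P_I(v\mid z).$$
It is regular and has total volume $1$. For every $f\in\mathbb R^n$,
$$f^{\mathsf T}Bf=\mathrm{Var}\big(\mathbb E_I[f(u)\mid z]\big).\tag{4.1}$$
In particular, $B$ is positive semidefinite.

We call $I$ *$\delta$-balanced* if, for every channel $\alpha$,
$$\sum_{i=1}^N\big|\mathbb P_I(z=(\alpha,x_i))-\mathbb P_I(z=(\alpha,\neg x_i))\big|\le\delta .$$
This condition can be checked in polynomial time.

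**Lemma 4.3.** *Suppose that $I$ is $\delta$-balanced and that some assignment satisfies a fraction $1-\delta$ of its constraints. Then*
$$q^*(G_I)\ge(1-1/h)\,\tau-C\delta,\qquad q(G_I)\ge\tau/2-C\delta,$$
*where $C$ depends only on $h$ and $J$.*

*Proof.* Let $y_\alpha(u)$ be the value of $y_\alpha$ on the literals of $u$ under this assignment. Put $\theta=\sqrt J/L$, so that $|y_\alpha|\le1/\theta$. For an item $z$ in channel $\alpha$, let $\varphi_\alpha(z)$ be $\theta$ times the value of its literal. Set $\varphi_\alpha(z)=0$ for all other items. For every $f$, the definitions give
$$\mathbb E_I[f(u)\varphi_\alpha(z)]=\tau\,\mathbb E_I[fy_\alpha],\qquad\mathbb E_I\varphi_\alpha^2=\tau .$$
Expanding $\mathbb E_I\big(\mathbb E_I[f\mid z]-\varphi_\alpha\big)^2\ge0$ and using (4.1), we obtain
$$f^{\mathsf T}Bf\ge2\tau\,\mathbb E_I[fy_\alpha]-\tau-(\mathbb E_If)^2 .\tag{4.2}$$
Since $I$ is balanced, we also have $|\mathbb E_Iy_\alpha|=|\mathbb E_I\varphi_\alpha|/\tau\le\theta\delta/\tau$.

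Let $b(u)$ be the label of $u$ if $u$ is satisfied, and let $b(u)=0$ otherwise. Put $f_\alpha(u)=(-1)^{\alpha\cdot b(u)}$. Then $f_\alpha=y_\alpha$ on all satisfied constraints, so $\mathbb E_I|f_\alpha-y_\alpha|\le\delta(1+1/\theta)$. Now (4.2) gives $f_\alpha^{\mathsf T}Bf_\alpha\ge\tau-C\delta$, which proves the bound on $q(G_I)$.

Finally,
$$\mathbf 1[b(u)=b(v)]=\frac1h\Big(1+\sum_{\alpha\ne0}f_\alpha(u)f_\alpha(v)\Big).$$
Hence the partition by labels has modularity $h^{-1}\sum_{\alpha\ne0}f_\alpha^{\mathsf T}Bf_\alpha$. ∎

**Lemma 4.4.** *Let $\varepsilon>0$, and let $J$ be sufficiently large in terms of $\varepsilon$. For every $h$, every $\delta>0$ and every sufficiently large constant $\Delta$, a random instance $I$ of density $\Delta$ has the following properties with probability $1-o(1)$ as $N\to\infty$. It is $\delta$-balanced, and*
$$q^*(G_I)\le(\kappa+\varepsilon)\tau,\qquad q(G_I)\le(1/\pi+\varepsilon)\tau .$$

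*Proof.* Fix $\ell\ge2$ and $\varepsilon'>0$, and take $J$ so large that Lemma 4.2 applies with these parameters. Fix also $\eta>0$. For a map $\varphi$ from items to $[-1,1]^\ell$, define
$$S^\varphi(u)=\sum_rp_r\varphi(z_r(u)),\qquad H^\varphi(u)=2\max_aS_a^\varphi(u)-\sum_rp_r\|\varphi(z_r(u))\|^2 .$$
Let $\mathbb E_0$ denote the expectation over a constraint whose $R$ literals are independent and uniform. This distribution is within total variation distance $R^2/N$ of that of a random constraint.

The quantities $S_a^\varphi$ and $H^\varphi$ are bounded by $O(\ell)$, and they are $O(\ell)$-Lipschitz in $\varphi$ for the supremum norm. There are $2(h-1)N$ items, so a net of any fixed mesh for the maps $\varphi$ has size $e^{O(N)}$, with a constant independent of $\Delta$. Apply Hoeffding's inequality to the $\Delta N$ constraints and take a union bound over a sufficiently fine net. For large $\Delta$, with probability $1-o(1)$,
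$$|\mathbb E_IH^\varphi-\mathbb E_0H^\varphi|\le\eta\quad\text{and}\quad\|\mathbb E_IS^\varphi-\mathbb E_0S^\varphi\|_\infty\le\eta\qquad\text{for all }\varphi .\tag{4.3}$$

Assume (4.3). Given an assignment and a channel $\alpha$, let one coordinate of $\varphi$ be the value of the literal on channel $\alpha$, and zero on other channels. This coordinate of $\mathbb E_0S^\varphi$ vanishes. Maximizing over assignments shows that $I$ is $\eta$-balanced.

Next consider a partition into at most $\ell$ parts, and let $F(u)\in\mathbb R^\ell$ be the indicator vector of the part of $u$. Put $\varphi(z)=\mathbb E_I[F\mid z]-\mathbb E_IF$, with $\varphi=0$ on unused items. Then $\mathbb E_IS^\varphi=0$. By (4.1), the modularity of the partition is
$$\mathbb E_I\|\varphi\|^2=2\,\mathbb E_I\langle F,S^\varphi\rangle-\mathbb E_I\|\varphi\|^2\le\mathbb E_IH^\varphi\le\mathbb E_0H^\varphi+\eta .$$

Let $Y=S^\varphi-\mathbb E_0S^\varphi$ and $v=\sum_rp_r\,\mathbb E_0\|\varphi(z_r)\|^2$. Under $\mathbb E_0$, the vector $Y$ has the form required in Lemma 4.2. Each channel carries the same share of $\sum_rp_r$ and of $\sum_rp_r^2$, so $\mathbb E_0\|Y\|^2\le\tau v$. Also $\|\mathbb E_0S^\varphi\|_\infty\le\eta$ by (4.3). Hence
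$$\mathbb E_0H^\varphi\le2(\sqrt{\kappa_\ell}+\varepsilon')\sqrt{\tau v}-v+2\eta\le(\sqrt{\kappa_\ell}+\varepsilon')^2\tau+2\eta .$$

Thus every partition into at most $\ell$ parts has modularity at most $(\sqrt{\kappa_\ell}+\varepsilon')^2\tau+3\eta$. Use this with $\ell=2$ for $q$. For $q^*$, use it with a large $\ell$ together with (2.1). The parameters $\ell$ and $\varepsilon'$ depend only on $\varepsilon$, and $\eta$ is then chosen small in terms of $\varepsilon\tau$ and $\delta$. ∎

### 4.3. Optimality of the constant

**Theorem 4.5.** *For every $\varepsilon>0$ there are $\tau>0$ and a sequence of regular graphs with $n\to\infty$ such that $q^*(G)\le(\kappa+\varepsilon)\tau$, while $\Lambda_k(G)\ge\tau-o(1)$ for every fixed $k$.*

*Consequently, the constant $9/(8\pi)$ in Theorem 3.3 cannot be increased, even if the error terms are replaced by any quantity that tends to zero as $k\to\infty$ and $\sigma\to0$.*

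*Proof.* Take the graphs $G_I$ of Lemma 4.4. Let $(e_z)$ be an orthonormal family indexed by the items. Let $X$ be the Gram matrix of the unit vectors
$$v_u=\tau^{-1/2}\sum_rp_re_{z_r(u)} .$$
Since $\mathbb E_I\langle v_u,e_z\rangle=\sqrt\tau$, the Cauchy–Schwarz inequality gives
$$\langle W,X\rangle=\mathbb E_I\big\|\mathbb E_I[v_u\mid z]\big\|^2\ge\tau .$$

Put $s=d^{\mathsf T}Xd=\tau^{-1}\sum_z\mathbb P_I(z)^2$. The expectation of $\tau s$ over random instances is at most $1/n+1/(2N)$, so $s\to0$ in probability. The entries of $X$ lie in $[0,1]$, and therefore $\|D^{1/2}XD^{1/2}\|_{\mathrm{op}}\le\|X\|_d\le\sqrt s$. Proposition 2.2 now gives $\Lambda_k\ge\tau-s-(k-1)\sqrt s$. ∎

## 5. Approximation thresholds

### 5.1. Lower bounds

We use the following special case of the random CSP hypothesis of Barak, Kindler and Steurer [6], which extends Feige's hypothesis [16].

**Hypothesis 5.1.** Let $P$ be a Boolean predicate whose satisfying assignments support a pairwise independent distribution with uniform marginals, and let $\delta>0$. For every sufficiently large constant $\Delta$, no polynomial-time algorithm does both of the following:

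- it accepts every instance in which a fraction $1-\delta$ of the constraints can be satisfied;
- it rejects a random instance of density $\Delta$ with probability $1-o(1)$.

A randomized algorithm is allowed error probability $o(1)$ in the first requirement.

**Theorem 5.2.** *Assume Hypothesis 5.1. For every sufficiently small $\varepsilon>0$ there is a constant $\tau>0$ such that no polynomial-time algorithm distinguishes between the following cases, even for regular graphs with $B\succeq0$:*

(a) *$q^*(G)\ge(1-\varepsilon)\tau$ and $q(G)\ge(1-\varepsilon)\tau/2$;*

(b) *$q^*(G)\le\big(\frac9{8\pi}+\varepsilon\big)\tau$ and $q(G)\le\big(\frac1\pi+\varepsilon\big)\tau$.*

*Proof.* Choose $h\ge2/\varepsilon$, and choose $J$ as in Lemma 4.4. This fixes $P$ and $\tau$. Then choose $\delta$ with $C\delta\le\varepsilon\tau/2$, where $C$ is the constant of Lemma 4.3. Finally, let $\Delta$ be large.

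Suppose that a distinguishing algorithm exists. Given an instance $I$, reject it if it is not $\delta$-balanced... this must be done in the safe direction, so we proceed as follows. If $I$ is not $\delta$-balanced, accept. Otherwise accept exactly when the algorithm reports case (a) for $G_I$. By Lemma 4.3, every $(1-\delta)$-satisfiable instance is accepted. By Lemma 4.4, a random instance is rejected with probability $1-o(1)$. In view of Lemma 4.1, this contradicts Hypothesis 5.1. ∎

For the sum-of-squares hierarchy no hypothesis is needed. Its degree-$K$ relaxation for $h$ communities maximizes $\sum_{u,v,b}B_{uv}F_{u,b}F_{v,b}$ over pseudo-expectations of degree $K$ that satisfy $F_{u,b}^2=F_{u,b}$ and $\sum_bF_{u,b}=1$.

**Theorem 5.3.** *For every $\varepsilon>0$ there are constants $h$, $\tau>0$, $c>0$ and arbitrarily large regular graphs with the following properties. They satisfy case* (b) *of Theorem 5.2. Their degree-$cn$ relaxation has value at least $(1-\varepsilon)\tau$ for $h$ communities, and at least $(1-\varepsilon)\tau/2$ for two communities.*

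*Proof.* Take $G_I$ for a random instance, with the parameters above. We apply [23, Theorem 1.2], which is possible by Lemma 4.1. It states that, with high probability, there is a pseudo-expectation $\tilde{\mathbb E}$ of degree $\Omega(N)$ on $\{\pm1\}^N$ that satisfies all constraints of $I$.

Substitute $F_{u,b}=\mathbf 1[b(u)=b]$, where $b(u)$ is defined as in Lemma 4.3. These are polynomials of degree at most $R$ in the assignment. We thus obtain a feasible pseudo-expectation of degree $\Omega(N/R)=\Omega(n)$.

Modulo the constraints of $I$, we have $f_\alpha=y_\alpha$ and $y_\alpha^2=1$. Inequality (4.2) was obtained by expanding a sum of squares, so it holds under $\tilde{\mathbb E}$. It gives
$$\tilde{\mathbb E}\,f_\alpha^{\mathsf T}Bf_\alpha\ge\tau-\tilde{\mathbb E}\,(\mathbb E_Iy_\alpha)^2 .$$
Since $I$ is balanced, $\mathbb E_Iy_\alpha$ is a linear form in the assignment whose coefficients have absolute sum at most $\theta\delta/\tau$. As $|\tilde{\mathbb E}\,x_ix_j|\le1$, the subtracted term is at most $(\theta\delta/\tau)^2$. For small $\delta$, the proof concludes as in Lemma 4.3, using $(1\pm f_\alpha)/2$ for two communities. ∎

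### 5.2. Matching algorithms

Part (i) below is due to Nesterov [25] and Khot and Naor [22]. Part (ii) is a by-product of Section 3 and subspace enumeration [2]. We include it to show how close Theorem 5.2 is to optimal on general graphs.

**Proposition 5.4.** *Fix $\gamma>0$. The following can be found in randomized polynomial time.*

(i) *If $B\succeq0$, a partition of modularity at least $\kappa\,q^*(G)-\gamma$, and a bipartition of modularity at least $\frac2\pi q(G)-\gamma$.*

(ii) *For any graph, a partition of modularity at least $\frac\kappa{1+\kappa}q^*(G)-\sigma-\gamma$.*

*Proof.* Modularity is bounded, so it suffices to obtain these values in expectation and to repeat. Numerical errors in the convex programs are absorbed by $\gamma$.

(i) Maximize $\langle B,X\rangle$ over $X\succeq0$ with unit diagonal. The optimum is at least $q^*(G)$ and at least $2q(G)$. Every entrywise power of $X$ is positive semidefinite, and so has nonnegative inner product with $B$. By Lemma 3.2, the rounding in (M1) has expected modularity at least $\kappa\langle B,X\rangle$. Likewise, the signs $s$ of an $X$-Gaussian vector satisfy $\mathbb E\,s^{\mathsf T}Bs\ge\frac2\pi\langle B,X\rangle$, by the power series of $\arcsin$.

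(ii) Let $\varepsilon=\gamma/5$ and $\ell=\lceil1/\varepsilon\rceil$. Take $\nu$ from Lemma 3.1 with $t=1/(3\kappa)<1$. By (3.2) and (3.3), method (M1) gives modularity at least $\kappa\nu(V)-\sigma$. Since $\Gamma_t\le1$, at most $4/\varepsilon^2$ of the $\beta_j$ exceed $\varepsilon$.

Consider $g(F)=\mathrm{tr}\,F^{\mathsf T}(B-D_\nu)F$ on row-stochastic $n\times\ell$ matrices $F$. These satisfy $\|D^{1/2}F\|_F\le1$. Splitting the $\beta_j$ at $0$ and $\varepsilon$ writes $g$ as the sum of a concave function, a function with values in $[0,\varepsilon]$, and $\|\mathcal L(F)\|^2$. Here $\mathcal L$ is linear and takes values in a unit ball of dimension at most $4\ell/\varepsilon^2$.

For each $Y$ in a $\sqrt\varepsilon$-net of that ball, replace the last term by $2\langle Y,\mathcal L(F)\rangle-\|Y\|^2$, drop the middle term, and solve the resulting concave maximization problem. The best solution $F$ maximizes $g$ up to $3\varepsilon$. By (2.1),
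$$\mathrm{tr}\,F^{\mathsf T}BF\ge g(F)\ge q^*(G)-\nu(V)-4\varepsilon .$$
Sampling a community independently from each row of $F$ loses at most $\sigma$. Return the better of the two partitions, and use $\max\{\kappa\nu(V),\,q^*-\nu(V)\}\ge\kappa q^*/(1+\kappa)$. ∎

Call a ratio $\rho$ *attainable* on a class of graphs if, for every $\gamma>0$, some polynomial-time algorithm returns a solution whose value is at least $\rho$ times the optimum, minus $\gamma$. Since $\tau$ in Theorem 5.2 is a constant, that theorem and Proposition 5.4 give the following.

**Corollary 5.5.** *Assume Hypothesis 5.1. On graphs with $B\succeq0$, the best attainable ratio is exactly $9/(8\pi)$ for modularity maximization and exactly $2/\pi$ for the leading module. On regular graphs, and on any larger class with $\sigma(G)\to0$ as $n\to\infty$, the best attainable ratio for modularity maximization lies between $9/(9+8\pi)$ and $9/(8\pi)$.*

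## 6. Conclusions

Once the vertex measure is optimized, the spectrum of the modularity matrix gives lower bounds on the modularity of general graphs. The loss is logarithmic when only a few eigenvalues are large. It tends to exactly the factor $9/(8\pi)$ when many are large.

The networks that make this factor tight also limit efficient computation. Under Hypothesis 5.1, no polynomial-time method for the exact nonlinear relaxation of [30] can guarantee more than a fraction $2/\pi$ of its largest eigenvalue. No polynomial-time method for multiple communities, including successive bipartition, can guarantee more than a fraction $9/(8\pi)$ of the optimum.

Three questions remain open. The first is whether the ratio $9/(8\pi)$ is attainable when the modularity matrix has large negative eigenvalues. The second is whether Hypothesis 5.1 can be replaced by $\mathrm P\ne\mathrm{NP}$. The third is to find the best guarantee at each fixed value of the modularity, since the constant $\tau$ in our construction, although independent of $n$, is small.
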